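# Exploiting Bias in Sequential Evaluation: Optimal Multi-Round Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evaluator who scores candidates one at a time tends to grade each against those already seen. Wang and Pananjady modeled this sequential bias, corrected it for one evaluator with a known rating rule, and raised the question of using earlier rounds of evaluation to design later ones. We solve this design problem, and find that biased evaluators can be more useful than unbiased ones. In their parametric model with Gaussian noise of variance $\sigma^2$, the minimax Spearman's footrule error for a large pool, $m$ evaluators and $B$ rounds is
$$\min\big\{1,\ (\sigma^2/m)^{1-2^{-B}}+\sigma/m\big\}$$
up to universal constants. Perfectly calibrated evaluators with the same noise cannot beat the rate $\sigma/\sqrt m$ under any design. We then dispense with the rating model, assuming only that each evaluator scores the better part of a list above the worse part by $\lambda$ on average. A league with promotion and relegation attains error $O(1/(\lambda^3m))$, and we prove that this is optimal in both $m$ and $\lambda$.

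## 1 Introduction

Imagine a foundation that must rank thousands of applications with a limited number of readers. Each reader works through a pile and scores each application before opening the next. A reader whose pile starts with excellent applications becomes harsh, and one whose pile starts badly becomes generous. The foundation cannot prevent this, but it does decide what goes into each pile and in what order.

Wang and Pananjady [1] proposed a model for such *sequential bias* and supported it with crowdsourcing experiments. In their model, a score depends on the position of an item and on its rank among the items seen so far. For one evaluator following a specific parametric rule, they showed that an insertion algorithm corrects the bias optimally. Three features of our example lie beyond those guarantees, and each appears in their discussion of open problems.

1. **There are many evaluators.** Their scores must be aggregated, and we want to know how quickly the error falls with their number $m$.

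2. **Evaluation takes place in rounds.** Provisional standings can guide the next presentation orders. Rounds take time, so their number $B$ also matters.

3. **The rating rule is unknown.** It may vary across evaluators and depend on the scores already given.

The natural goal of bias correction is to do as well as an unbiased panel. We show that one can do much better. An evaluator who grades on a relative scale spreads that scale over whatever is presented, and so magnifies the differences within a list of similar candidates.

We first determine the exact value of this effect in the parametric model (Section 4). At a fixed noise level, calibrated evaluators give error of order $m^{-1/2}$ however they are deployed. Biased evaluators give $m^{-1/2}$ in one round, $m^{-3/4}$ in two, $m^{-7/8}$ in three, and $m^{-1}$ in about $\log_2\log_2m$ rounds. Our upper and lower bounds match up to constants that do not depend on $B$ or the noise level.

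We then show that the rate $1/m$ needs no parametric assumption (Section 5). One weak condition suffices. It covers the non-parametric model of [1] under a minimal signal requirement, and it allows pass/fail grading, dependence on earlier scores, and bounded adversarial noise. We determine the minimax rate under this condition as well. Section 6 discusses limitations, and Section 7 contains the proofs.

## 2 Related work

### 2.1 Bias and design in evaluation

**Sequential bias.** The closest work is [1]. For one parametric evaluator, a uniformly random order and noise bounded by $\delta$, it establishes the footrule rate $\delta$. The case $m=1$ of our result is the Gaussian counterpart. Li and Ding [2] study order effects in a Markov model of AI judges. They show that a fixed balanced design can reduce variance compared with random shuffling. We know of no earlier rates for adaptive design in the model of [1].

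**Ratings and comparisons.** Wang and Shah [3] show that arbitrarily miscalibrated ratings can be more useful than the rankings they induce. Goldberger and Rudi [4] allocate ratings and pairwise comparisons adaptively for top-$k$ selection. In these models, the scale of a rating does not respond to the items shown earlier.

### 2.2 Sorting, boosting and adaptivity

**Noisy sorting.** A list of two items is a noisy comparison, and $O(n\log n)$ such comparisons sort $n$ items [5]. Comparisons of small sets are studied in [6]. We are interested in the regime $m\ll n$, where these short queries give no useful ranking. Ajtai, Komlós and Szemerédi [7] sort by repeatedly applying approximate halvers, which must always be nearly correct. Our evaluators need only be slightly better than chance on average.

**Limited adaptivity.** Exponents that converge geometrically in the number of rounds are familiar from batched bandits [8]. Our lower bound requires a different argument, because each score depends jointly on all the preceding items.

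**Weak learners and random walks.** Our league is a randomized block version of odd–even transposition sort. It is related in spirit to martingale boosting [9], which trains weak learners on labeled data. Its analysis uses the exponential transform of height functions from the study of biased shuffles [10, 11]. The cubic exponent in our last lower bound comes from adapting the spread argument of Paterson, Peres, Thorup, Winkler and Zwick for the maximum overhang problem [12].

## 3 Designing evaluations: Setup and intuition

There are $n\ge2$ items with an unknown ranking $\gamma^*:[n]\to[n]$, where larger ranks are better. We measure error by the normalized Spearman's footrule distance
$$d(\gamma,\gamma^*)=n^{-2}\|\gamma-\gamma^*\|_1 .$$

Each evaluator is shown one *list* $(i_1,i_2,\dots)$ of distinct items. The relative rank at position $t$ is
$$r_t=|\{s\le t:\gamma^*(i_s)\le\gamma^*(i_t)\}|.$$
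In the parametric model of [1], the reported score is
$$y_t=\frac{r_t}{t+1}+\epsilon_t. \tag{1}$$
In Section 4, all noise terms are independent $N(0,\sigma^2)$ variables. Arbitrary bounded noise is treated in Section 5.

A *design* with $m$ evaluators and $B$ rounds operates as follows. In each round it chooses a number of new evaluators and their lists, using the scores from earlier rounds and its own randomness. It uses at most $m$ evaluators in total, and finally outputs a ranking $\widehat\gamma$. We write $B=\infty$ for unrestricted adaptivity.

Appending items to a list does not affect the earlier scores in (1). The results of Section 4 therefore also hold if every evaluator must score all $n$ items, so that the design controls only the order.

To see why rounds help, suppose that the current standings have error $\eta$. Cut them into $1/\eta$ groups and give each group to $m\eta$ evaluators. Each group is then sorted to a fraction $\sigma/\sqrt{m\eta}$ of its width, which suggests the recursion
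$$\eta\ \longmapsto\ \sqrt{\sigma^2\eta/m}. \tag{2}$$
To make this rigorous, an upper bound must handle items placed in the wrong group. A lower bound must rule out other strategies, such as learning a few items precisely and using them as references.

## 4 Theoretical results for the parametric model

Throughout, $c$ and $C$ denote positive universal constants.

### 4.1 Calibrated scores are limited to the square-root rate

Our baseline is an evaluator with no sequential bias. A *calibrated* evaluator gives item $i$ the score $\gamma^*(i)/(n+1)$ plus independent $N(0,\sigma^2)$ noise, whatever the list.

**Proposition 1.** *Let $n\ge C\max\{1,\sqrt m/\sigma\}$. Every design with $m$ calibrated evaluators and any number of rounds satisfies*
$$\max_{\gamma^*}\mathbb E\,d(\widehat\gamma,\gamma^*)\ge c\min\{1,\sigma/\sqrt m\}.$$

See Section 7.2 for the proof, a standard application of Fano's inequality.

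### 4.2 A multi-scale design

Each round of our design runs the following procedure. Small windows resolve nearby items, and large windows recover items that are far out of place. Large windows are few, so they can be given more evaluators at little cost.

**Algorithm 1 (one round of refinement).** The inputs are standings $p:[n]\to[n]$, an integer $k\in[n]$ and a real number $M\ge1$.

1. Use the scales $\ell=k,2k,4k,\dots$, ending with the first one for which $2\ell\ge n$. The last scale has the single window $[n]$. At any other scale, the windows consist of the items with $p(i)\in(a\ell,(a+2)\ell]$, for $a=0,\dots,\lceil n/\ell\rceil-2$. The last such interval is shifted to end at $n$.
2. Give each window at scale $\ell$ to $\lceil M\sqrt{\ell/k}\rceil$ pairs of evaluators. For each pair, draw a uniformly random order. Show it forwards to one evaluator and backwards to the other.
3. For each item and each pair, keep the score given at the later position (the forward score in a tie). Average these scores within each window.
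4. Compare every two items by their averages in a window of the smallest scale that contains both. Output the ranking by number of wins.

### 4.3 Matching guarantees

Define
$$\psi_B(m,\sigma)=\min\Big\{1,\ \Big(\frac{\sigma^2}{m}\Big)^{1-2^{-B}}+\frac{\sigma}{m}\Big\}.$$

**Theorem 1.** *Consider model (1) with $n\ge m/\sigma^2$. For every $B\ge1$, there is a polynomial-time design with $m$ evaluators and at most $B$ rounds such that, for every $\gamma^*$,*
$$\mathbb E\,d(\widehat\gamma,\gamma^*)\le C\,\psi_B(m,\sigma).$$

Section 7.3 contains the proof. It shows that Algorithm 1 achieves (2) given only a bound on the *mean* error of its input. No union bound over items is needed, so no logarithm is lost.

**Theorem 2.** *Consider model (1) with $n\ge C\max\{1,m/\sigma^2\}$. For every $1\le B\le\infty$, every design with $m$ evaluators and $B$ rounds satisfies*
$$\max_{\gamma^*}\mathbb E\,d(\widehat\gamma,\gamma^*)\ge c\,\psi_B(m,\sigma).$$

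We prove this in Section 7.4 by giving each item a latent quality and following its posterior density through the rounds. The induction controls the whole tail of this density. This shows that precisely known items are too rare to be useful as references.

Fix $\sigma$. The two theorems show that two rounds already beat calibrated evaluators by a polynomial factor. They also show that $\log_2\log_2m\pm O(1)$ rounds are necessary and sufficient for the rate $1/m$. An accuracy that takes $m$ biased evaluators then takes of order $m^2$ calibrated ones.

## 5 Dispensing with the rating model

### 5.1 Informative evaluators

We now allow arbitrary scores in $[0,1]$. They may depend on the identities of the items, on the true ranking and on the history of the evaluation.

A *cut* of a set $W$ is a partition into nonempty sets $W^-$ and $W^+$, with every item of $W^-$ ranked below every item of $W^+$. Write $\bar y(S)$ for the average score of the items in $S$. We call an evaluator **$\lambda$-informative** if, whenever a set $W$ is shown in uniformly random order,
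$$\mathbb E\big[\bar y(W^+)-\bar y(W^-)\big]\ge\lambda\qquad\text{for every cut of }W. \tag{3}$$
The expectation is conditional on everything that precedes the current round. Evaluators need not be alike or independent.

**Proposition 2.** *Consider an evaluator with scores in $[0,1]$.*

*(a) Suppose that $y_t$ is a function of $r_1,\dots,r_t$ and independent private randomness. Let $x(t,r)=\mathbb E[y_t\mid r_t=r]$ under a uniformly random order. Suppose that for all $t\ge2$, the function $x(t,\cdot)$ is nondecreasing and*
$$\operatorname{Cov}_{r\sim\mathrm{Unif}[t]}\Big(x(t,r),\frac r{t+1}\Big)\ge\lambda .$$
*Then the evaluator is $\lambda$-informative.*

*(b) Suppose that $|y_t-r_t/(t+1)|\le\delta<1/12$ for all $t$, with the errors chosen adversarially. Then the evaluator is $(1/6-2\delta)$-informative.*

The proof appears in Section 7.5. Part (a) covers the non-parametric model of [1] with bounded scores, and its extension in which scores depend on earlier scores. For example, the pass/fail rule $y_t=\mathbf 1\{r_t>t/2\}$ has $\lambda=1/12$. Part (b) allows all evaluators to favor the same candidates, an error that averaging cannot remove.

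### 5.2 A league with promotion and relegation

**Algorithm 2 (league).** The inputs are $m$ and $\lambda$.

1. Let $P$ be the largest integer with $6004\cdot2^P\le\lambda^2m$. If $P<1$, output any ranking.
2. Add dummy items, regarded as better than all real items, until the total $n'$ is a multiple of $2^P$. Start from arbitrary standings.
3. Run the phases $h=P,P-1,\dots,1$. In phase $h$, cut the standings into consecutive *divisions* of size $k_h=2^{h-1-P}n'$, and perform $T_h=\lceil1500h/\lambda^2\rceil$ sweeps. A sweep holds a *heat* between divisions $x$ and $x+1$ for every odd $x$, and then for every even $x$.
4. Output the final standings without the dummies.

In a heat, the real items of the two divisions are shown to one evaluator in uniformly random order. Dummies receive the score $2$, and a lone real item receives the score $0$. All items of the two divisions are then paired uniformly at random. In a pair $\{i,i'\}$, item $i$ goes to the upper division with probability $\frac12+\frac14(y_i-y_{i'})$, and its partner goes to the other division. The order within a division is arbitrary.

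**Theorem 3.** *Let $n\ge\lambda^2m$, and suppose that all evaluators are $\lambda$-informative. Algorithm 2 uses at most $m$ evaluators and $O(\lambda^{-2}\log^2m)$ rounds. For every $\gamma^*$ and every $s\in[n]$,*
$$\mathbb E\,|\{i:\gamma^*(i)\le s<\widehat\gamma(i)\}|\le\frac{Cn}{\lambda^3m},\qquad\text{and hence}\qquad\mathbb E\,d(\widehat\gamma,\gamma^*)\le\frac{2C}{\lambda^3m}.$$

Section 7.6 gives the proof. The first bound says that the ranking selects accurately at every cutoff. Each item is scored at most once per round, so it is evaluated only $O(\lambda^{-2}\log^2m)$ times.

Detecting an advantage of size $\lambda$ usually costs $\lambda^{-2}$ observations. The third power is nevertheless necessary.

**Theorem 4.** *Let $\lambda\le1/1400$ and $m\ge1$, and let $n$ be sufficiently large in terms of $m$ and $\lambda$. For every design with $m$ evaluators and any number of rounds, there are a ranking $\gamma^*$ and $\lambda$-informative evaluators for which*
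$$\mathbb E\,d(\widehat\gamma,\gamma^*)\ge c\min\Big\{1,\frac1{\lambda^3m}\Big\}.$$

The evaluators constructed in Section 7.7 mostly repeat the candidates' existing reputations. They release new information only about items whose reputation is the median of their group. Reputations must spread a distance of order $1/\lambda$ before they become decisive, and this takes of order $\lambda^{-3}$ such moves.

## 6 Discussion

For a single evaluator, a relative scale is a distortion to be corrected. For an organizer who controls later rounds, it improves the optimal error from $m^{-1/2}$ to $m^{-1}$. The improvement does not require knowing how the evaluators rate.

**Limitations and open problems.** Our results are theoretical, and the constants are not optimized. They require that an item can be evaluated repeatedly. They also require that evaluators still discriminate when the items are similar. The experiments in [1] indicate that people mix relative and absolute scales, so the gain should stop at some resolution, which would have to be measured.

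The evaluators in Theorem 4 use the identities of the items and see the whole list. The best dependence on $\lambda$ for the smaller class in Proposition 2(a) remains open. So does the number of rounds needed in Theorem 3.

## 7 Proofs

### 7.1 Notation and preliminaries

We write $f\lesssim g$ for $f\le Cg$, and $\operatorname{rank}_W(i)$ for the true rank of $i$ within $W$. We use three standard facts.

- **(F1)** If $\gamma$ is the ranking induced by $a\in\mathbb R^n$, then $\|\gamma-\gamma^*\|_1\le2\|a-\gamma^*\|_1$. This holds because $\gamma$ is a permutation closest to $a$ in $\ell_1$.
- **(F2)** The distance $\|\gamma-\gamma^*\|_1$ is at least the number of pairs on which the two rankings disagree [13].
- **(F3)** We have $\|\gamma-\gamma^*\|_1=2\sum_s|\{i:\gamma^*(i)\le s<\gamma(i)\}|$.

Suppose that a set $W$ of size $K\ge2$ is shown in uniformly random order. Put $u_i=(\operatorname{rank}_W(i)-1)/(K-1)$. Given that $i$ is at position $t$, its predecessors form a uniform $(t-1)$-subset of the other items. Therefore
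$$\mathbb E\Big[\frac{r_t}{t+1}\,\Big|\,i_t=i\Big]=\frac{1+(t-1)u_i}{t+1}=u_i+\frac{1-2u_i}{t+1}. \tag{4}$$
By Hoeffding's inequality for sampling without replacement [14], the fluctuation about this mean is sub-Gaussian with variance proxy at most $1/t$.

Each lower bound places a prior on $\gamma^*$. By conditioning on the design's randomness, we may then assume that the design is deterministic.

### 7.2 Proof of Proposition 1

Use the block prior of Lemma 1 in Appendix A, with $k=\lfloor n\min\{1,\sigma/\sqrt m\}\rfloor$. The mean of each score lies in a known interval of length at most $2k/n$. There are at most $mn$ scores, so (16) bounds the total information by $mk^2/(2n\sigma^2)\le n$. Lemma 1 gives the claim. ∎

### 7.3 Proof of Theorem 1

We first analyze Algorithm 1 when $M\ge\max\{1,\sigma^2\}$ and $k\ge\sigma^{-2}$. There are at most $n/\ell$ windows at scale $\ell$, so the number of evaluators is at most
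$$\sum_\ell\frac n\ell\cdot4M\sqrt{\ell/k}\le\frac{14Mn}{k}.$$
Each item lies in at most three windows per scale. Two items whose positions differ by at most $\ell$ share a window at scale $\ell$.

**Step 1: One comparison.** In a window of size $K$, the retained score of an item comes from a position $t\ge(K+1)/2$. The law of $t$ does not depend on the item. By (4), the mean of this score is affine in $u_i$ with slope at least $1/3$. Its fluctuation is sub-Gaussian with variance proxy $C(\sigma^2+1/K)\lesssim\sigma^2$, since $K\ge k$.

Put $s=\sigma/\sqrt M\le1$ and $w_\ell=s\ell(k/\ell)^{1/4}$. If the ranks of two items within a window at scale $\ell$ differ by $g$, they are compared wrongly with probability at most
$$2\exp(-cg^2/w_\ell^2). \tag{5}$$
Summing over $g\ge1$, a given item takes part in at most $Cw_\ell$ wrong comparisons in that window, in expectation.

**Step 2: One round.** Scale $k$ contributes at most $Cnks$ wrong comparisons in expectation.

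Fix a scale $\ell>k$. Call $i$ *misplaced* if $|p(i)-\gamma^*(i)|>\ell/16$, and let $Q_W$ count the misplaced items in window $W$. Then
$$\sum_WQ_W\le48\|p-\gamma^*\|_1/\ell .$$
Comparisons in $W$ involving a misplaced item contribute at most $CQ_Ww_\ell$. If $Q_W\ge\ell/16$, this bound covers all comparisons in $W$, because $|W|\le2\ell$.

Now let $Q_W<\ell/16$, and consider two items compared in $W$, neither of them misplaced. Label them so that $p(i')-p(i)>\ell/2$. At least $\ell/4-1$ items have positions in $(p(i)+\ell/8,\ p(i)+3\ell/8]$. Those that are not misplaced lie strictly between $i$ and $i'$ in the true ranking. Hence $g\ge\ell/8$, and (5) is at most $C(w_\ell/\ell)^8$. There are at most $2n\ell$ comparisons at this scale.

The expected total number of wrong comparisons is therefore at most a constant times
$$nks+\sum_{\ell>k}\Big[s(k/\ell)^{1/4}\|p-\gamma^*\|_1+n\ell s^8(k/\ell)^2\Big]\lesssim s\big(nk+\|p-\gamma^*\|_1\big).$$
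Apply (F1) with $a_i$ equal to one plus the number of wins of $i$. Each wrong comparison changes two entries by one. The output $p'$ thus satisfies
$$\mathbb E\,d(p',\gamma^*)\lesssim\frac\sigma{\sqrt M}\Big(\frac kn+d(p,\gamma^*)\Big). \tag{6}$$

**Step 3: All rounds.** Put $\nu=\sigma^2/m$ and $f=\max\{\sigma,\sigma^2\}/m$. We may assume $\nu\le1$.

If $m<256$, show all items to one evaluator in random order and rank them by score. By (4) and (F1), the error is at most $C(\sigma+n^{-1/2})\lesssim\sigma$, which suffices.

Let $m\ge256$. We may assume $B\le\lceil\log_2\log_2m\rceil$, since at that value of $B$ we already have $\nu^{1-2^{-B}}\le2f$. Give round $b$ the budget $m_b=m2^{-(B-b+1)}$, which is at least $16$.

Suppose that the expected error before round $b$ is at most $\eta_{b-1}\le1$, where $\eta_0=1$. Set
$$\kappa=\max\Big\{\eta_{b-1},\frac{14\max\{1,\sigma^2\}}{m_b}\Big\},\qquad k=\lceil\kappa n\rceil,\qquad M=\frac{m_b\kappa}{14}.$$
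If $\kappa>1$, then $14\sigma^2/m_b>1$, and we skip the round. Otherwise we run Algorithm 1. It respects the budget, and (6) applies because $\kappa n\ge\max\{1,\sigma^{-2}\}$. It gives error at most $C\sigma\sqrt{\kappa/m_b}$.

In both cases, for a universal $C_1\ge14$, we may take
$$\eta_b=\min\Big\{1,\ C_1\max\big\{\sqrt{2^{B-b+1}\nu\,\eta_{b-1}},\ 2^{B-b+1}f\big\}\Big\}.$$
Since $\nu\le f$, induction gives $\eta_b\le9C_1^2\,4^{B-b}\max\{\nu^{1-2^{-b}},f\}$. Taking $b=B$ proves the theorem. ∎

### 7.4 Proof of Theorem 2

**The term $\sigma/m$.** This term matters only when $\sigma\le1$. Use the block prior of Lemma 1 with $k=\lfloor n\sigma/(2m)\rfloor$. Given a list, $r_t$ lies in a known interval of length at most $2k$. By (16), each evaluator contributes information at most
$$\frac12\int_0^\infty\log\Big(1+\frac{k^2}{\sigma^2t^2}\Big)dt=\frac{\pi k}{2\sigma}.$$
The total is at most $n$, and Lemma 1 gives the bound $c\sigma/m$.

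**The main term.** Put $\mu=m/\sigma^2$. After adding evaluators if $\mu<1$, we may assume $1\le\mu\le n/C$. Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and let $\gamma^*$ be their ranking. Write $Y_b$ for the scores from the first $b$ rounds.

Consider the conditional density of $U_i$ given $Y_b$ and $(U_j)_{j\in J}$, evaluated at $U_i$. Let $A_i^b$ be the largest of its values for the three sets
$$J=\{j<i\},\qquad J=\{j>i\},\qquad J=\{j\ne i\}.$$
We prove by induction that, with $a_0=1$ and $a_b=C_2\sqrt{\mu a_{b-1}}$,
$$\frac1n\sum_i\mathbb P\big(A_i^b>a_b\beta^{-8}\big)\le\beta\qquad\text{for all }\beta\in(0,1]. \tag{7}$$
The case $b=0$ holds because $A_i^0=1$. Assume (7) for $b-1$, fix $\beta$, and put
$$a=a_{b-1}\beta^{-8},\qquad L=\big\lceil\sqrt{\mu a/\beta^3}\big\rceil,\qquad z=\frac aL,\qquad K=\frac{2n}{L\beta}.$$
Divide $[0,1]$ into $L$ equal *cells*, and place item $i$ in the cell containing $U_i$.

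The first $b$ rounds use at most $m$ lists, all determined by $Y_{b-1}$. In a given list, let $N_t$ count the earlier items in the cell of $i_t$. Define
$$\mathcal E_i=\frac1{\sigma^2}\sum_{\text{lists containing }i}\Big[\frac{N_{t(i)}^2}{t(i)^2}+\sum_{t>t(i)}\frac{\mathbf 1\{i_t\text{ is in the cell of }i\}}{t^2}\Big],$$
where $t(i)$ is the position of $i$ in the list. Moving $U_i$ within its cell changes the vector of mean scores by at most $\sigma^2\mathcal E_i$ in squared Euclidean norm.

**Step 1: Small $\mathcal E_i$ implies small posterior density.** Obtain $U'$ from $U$ by resampling $U_i$ uniformly within its cell. Let $\mathbb Q$ be the law under which $Y_b$ is generated from $U'$ instead of $U$. We continue to regard $A_i^b$ as the same function of $(U,Y_b)$.

Under $\mathbb Q$, given $(U',Y_b)$, the variable $U_i$ is uniform on its cell. A density exceeds $L/\beta^2$ on a set of length at most $\beta^2/L$. Hence $\mathbb Q(A_i^b>L/\beta^2)\le3\beta^2$.

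Given $(U,U')$, the likelihood ratio is
$$\Lambda=\frac{d\mathbb P}{d\mathbb Q}=\exp\sum_j\big(\Delta_j\zeta_j-\Delta_j^2/2\big).$$
Here $j$ runs over the scores, the $\zeta_j$ are independent standard Gaussians under $\mathbb Q$, and the $\Delta_j$ are predictable with $\sum_j\Delta_j^2\le\mathcal E_i$. The variable $\Lambda^2\exp(-\sum_j\Delta_j^2)$ has $\mathbb Q$-mean one, so $\mathbb E_{\mathbb Q}[\Lambda^2\mathbf 1\{\mathcal E_i\le1\}]\le e$. By Cauchy–Schwarz,
$$\mathbb P\big(A_i^b>L/\beta^2,\ \mathcal E_i\le1\big)\le3\beta. \tag{8}$$

We next prove that
$$\frac1n\sum_i\mathbb P(\mathcal E_i>1)\lesssim\beta. \tag{9}$$
If $K\le2$, then $n/L\le\beta$. Each item is then alone in its cell, and has $\mathcal E_i=0$, with probability at least $1-\beta$. So assume $K>2$.

**Step 2: Discard the exceptional items.** Put item $i$ in class $0$ if $A_i^{b-1}\le a$. Put it in class $h\ge1$ if $2^{h-1}a<A_i^{b-1}\le2^ha$. By induction, class $h\ge1$ has expected size at most $n\beta2^{-(h-1)/8}$.

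Let $K_h=2^{-h/16}K$. Call an item *good* if all of the following hold:

- it has class $0$;
- its cell contains at most $K$ items;
- its cell contains at most $K_h$ items of class $h$, for every $h\ge1$.

Each of the first two conditions fails for at most $n\beta$ items in expectation, by induction and Markov's inequality respectively. Among cells with at most $K$ items, those violating the bound for class $h$ contain at most $2^{h/16}$ times as many items as that class. Summing over $h$, the expected number of items that are not good is at most $Cn\beta$.

**Step 3: Bound the probability of sharing a cell.** Condition on $Y_{b-1}$. For distinct items $i,j,j'$, we claim that
$$\begin{aligned}
\mathbb P(i\text{ has class }0;\ i,j\text{ share a cell})&\le z,\\
\mathbb P(i\text{ has class }0;\ j,j'\text{ have class }h;\ i,j,j'\text{ share a cell})&\le2^hz^2.
\end{aligned} \tag{10}$$
For the first bound, condition on all values except $U_i$. Then integrate its density over the part of the cell of $j$ where that density is at most $a$.

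For the second, reveal the values in increasing order of index, or in decreasing order if $i$ is the smallest of the three indices. Then $i$ is not the first of the three to be revealed. Each of the last two must land in the cell of the first, at a point where its conditional density is within the bound for its class. These events have conditional probabilities at most $z$ for $i$, and at most $2^hz$ for the other item.

**Step 4: Bound the contribution of one list.** Continue to condition on $Y_{b-1}$, and fix a list. If $i_t$ is good, let $N_{t,h}$ count the earlier class-$h$ items in its cell. Otherwise let $N_{t,h}=0$. Then $N_{t,h}\le K_h$, and (10) gives
$$\mathbb EN_{t,h}\le\min\{tz,K_h\}\le\sqrt{tzK_h},$$
$$\mathbb E[N_{t,h}(N_{t,h}-1)]\le\min\{2^ht^2z^2,\ tzK_h,\ K_h^2\}.$$
Divide by $t^2$ and sum, bounding the second sum by an integral over $(0,\infty)$. This yields
$$\sum_t\frac{\mathbb EN_{t,h}^2}{t^2}\le3\sqrt{zK_h}+(h+2)zK_h .$$
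Since $K_h$ decays geometrically, Minkowski's inequality over $h$ gives
$$\sum_t\frac{\mathbb E[N_t^2\mathbf 1\{i_t\text{ good}\}]}{t^2}\lesssim zK+\sqrt{zK}.$$

The remaining terms in the definition of $\mathcal E_i$, summed over good $i$, equal $\sum_tN_t'/t^2$. Here $N_t'$ counts the earlier good items in the cell of $i_t$. We have $\mathbb EN_t'\le\min\{tz,K\}$, so these terms contribute at most $3\sqrt{zK}$.

Now sum over the lists. Since $\mu zK/n\le2\beta^2$ and $\mu\le n$,
$$\frac1n\sum_i\mathbb E[\mathcal E_i\mathbf 1\{i\text{ good}\}]\lesssim\frac\mu n\big(zK+\sqrt{zK}\big)\lesssim\beta .$$
Together with Step 2 and Markov's inequality, this proves (9).

We have $L/\beta^2\le2\sqrt{\mu a_{b-1}}\,\beta^{-8}$. Thus (8) and (9) give, for a universal $C_3\ge1$,
$$\frac1n\sum_i\mathbb P\big(A_i^b>2\sqrt{\mu a_{b-1}}\,\beta^{-8}\big)\le C_3\beta .$$
Replacing $\beta$ by $\beta/C_3$ proves (7) with $C_2=2C_3^8$. Solving the recursion gives $a_B\le C_2^2\mu^{1-2^{-B}}$. When $B=\infty$, we apply this to the at most $m$ nonempty rounds.

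**Step 5: Pass from densities to ranks.** Set $a=256a_B$, $x=1/(16a)$ and $k=\lfloor n/(256a)\rfloor$. Our assumption on $n$ ensures $k\ge1$.

Let $\widehat U_i$ be the $\widehat\gamma(i)$-th smallest element of $\{U_j:j\ne i\}\cup\{1\}$. It is determined by $Y_B$ and the values other than $U_i$, so
$$\mathbb P\big(|U_i-\widehat U_i|\le x,\ A_i^B\le a\big)\le2ax=1/8.$$
Suppose that $|\widehat\gamma(i)-\gamma^*(i)|<k$. Then $U_i$ and $\widehat U_i$ both lie between the order statistics $U_{(\gamma^*(i)-k)}$ and $U_{(\gamma^*(i)+k)}$, read as $0$ or $1$ when out of range. Ranks and order statistics are independent, so this interval has expected length at most $2k/n$. It is longer than $x$ with probability at most $1/8$.

Using (7) with $\beta=1/2$, we obtain
$$\frac1n\sum_i\mathbb P\big(|\widehat\gamma(i)-\gamma^*(i)|<k\big)\le\frac12+\frac18+\frac18 .$$
Hence $\mathbb E\,d(\widehat\gamma,\gamma^*)\ge k/(4n)\ge c\mu^{-(1-2^{-B})}$. ∎

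### 7.5 Proof of Proposition 2

Let $K=|W|$.

**Part (a).** Let $f(\rho)$ be the expected score of the item with rank $\rho$ in $W$. Given that item's position $t$ and its set of predecessors, the order of the predecessors is uniform. Hence $f(\rho)=\mathbb E[x(t,r_t)\mid\rho]$. This is nondecreasing, because for each $t$ the variable $r_t$ is stochastically increasing in $\rho$.

For a uniformly chosen item, $\mathbb E[\rho\mid t,r_t]=(K+1)r_t/(t+1)$. This is the mean of the $r_t$-th order statistic of a uniform $t$-subset of $[K]$; see [1, Lemma 1]. Since $t\ge2$ with probability $(K-1)/K$,
$$\operatorname{Cov}(f(\rho),\rho)=(K+1)\,\mathbb E\Big[x(t,r_t)\Big(\frac{r_t}{t+1}-\frac12\Big)\Big]\ge\frac{\lambda(K^2-1)}K .$$

Put $\Gamma(N)=\sum_{\rho>K-N}(f(\rho)-\bar f)$, where $\bar f$ is the mean of $f$. This function is concave and vanishes at $0$ and $K$. Also $\sum_{N=1}^{K-1}\Gamma(N)=K\operatorname{Cov}(f(\rho),\rho)$, so its maximum is at least $\lambda K$. Concavity gives $\Gamma(N)\ge\lambda\min\{N,K-N\}$. When $|W^+|=N$, the left side of (3) equals $K\Gamma(N)/(N(K-N))\ge\lambda$.

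**Part (b).** By (4), the expected noiseless score is affine in $u_i$ with slope
$$\frac1K\sum_{t=1}^K\frac{t-1}{t+1}\ge\frac{K-1}{3K}.$$
Every cut has $\bar u(W^+)-\bar u(W^-)=K/(2(K-1))$. The noiseless gap is thus at least $1/6$, and the errors reduce it by at most $2\delta$. ∎

### 7.6 Proof of Theorem 3

The claim is trivial if $P<1$. Otherwise $n'\le2n$, and the number of heats is at most
$$\sum_hT_h2^{P-h+1}\le6004\cdot2^P/\lambda^2\le m.$$
The number of rounds is at most $2\sum_hT_h\lesssim P^2/\lambda^2$.

Fix $s\in[n]$. Call the $s$ worst items *low*, and all others *high*. Put
$$\theta=\lambda/3,\qquad p=\frac1{1+e^\theta},\qquad q=1-p.$$

**Step 1: One heat.** Suppose that a heat has $2k$ items, of which $N=2k\rho$ are low. Let $X$ low items end in the upper division.

If both types are present, the mean score of the high items exceeds that of the low items by at least $\lambda$ in expectation. This follows from (3), because dummies are high and outscore every real item by at least $1$. The pairing rule then gives
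$$\mathbb EX\le\frac N2-\frac{\lambda N(2k-N)}{4(2k-1)}\le k\rho-\frac{\lambda k}2\rho(1-\rho).$$
Only pairs with one item of each type make $X$ differ from $N/2$, so $|X-k\rho|\le k\min\{\rho,1-\rho\}$.

Using $e^v\le1+v+v^2$ for $|v|\le1$, we get
$$\mathbb Ee^{\theta(X/k-\rho)}\le1-\frac{\theta^2}2\rho(1-\rho)\le\frac{\cosh(\theta(\rho-\frac12))}{\cosh(\theta/2)}.$$
The last step uses $\log\cosh v-\log\cosh u\le(v^2-u^2)/2$ for $|u|\le v$. Multiplying by $e^{\theta\rho}$ yields
$$\mathbb Ee^{\theta X/k}\le p\,e^{\theta N/k}+q. \tag{11}$$

**Step 2: A linear recursion.** Consider a phase with $L$ divisions of size $k$. For $0\le x\le L$, let $H_x$ count the low items at positions above $xk$. The heat between divisions $x$ and $x+1$ has $N=H_{x-1}-H_{x+1}$. It replaces $H_x$ by $H_x'=H_{x+1}+X$ and leaves the other counts unchanged.

For a fixed $\Delta\ge0$, define
$$Z_x=\big(e^{\theta(H_x-\Delta)/k}-1\big)_+ .$$
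The updated value $Z_x'$ is a convex nondecreasing function of $e^{\theta X/k}\in[1,e^{\theta N/k}]$. Bounding this function by its chord and applying (11) gives, conditionally on the past,
$$\mathbb EZ_x'\le pZ_{x-1}+qZ_{x+1}. \tag{12}$$

Let $x_0=s/k$, and define
$$g_A(x)=e^{-\theta(x-x_0)}+Ae^{-\theta(x-x_0)/2}.$$
Direct calculation gives $pg_A(x-1)+qg_A(x+1)=g_{\omega A}(x)$, where $\omega=1/\cosh(\theta/2)\le e^{-\theta^2/9}$. At the endpoints, $Z_0\le g_0(0)$ and $Z_L=0$. So if $Z_x\le g_A(x)$ for all $x$ initially, then after $T$ sweeps
$$\mathbb EZ_x\le g_{\omega^TA}(x)\qquad\text{for all }x. \tag{13}$$

**Step 3: One phase.** Put $R_h=k_h(\lceil2h/\theta\rceil+1)$, so that $R_h\le3hk_h/\theta$. Let $\Delta_h$ be the larger of the following two counts at the end of phase $h$:

- the low items at positions above $s+R_h$;
- the high items at positions at most $s-R_h$.

For the initial standings we use $k_{P+1}=n'$, which gives $\Delta_{P+1}=0$.

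Condition on the start of phase $h$, and take $k=k_h$, $R=R_{h+1}$ and $\Delta=\Delta_{h+1}$. The count $H_x$ equals $s-xk$ plus the number of high items at positions at most $xk$. The number of low items above a position is nonincreasing in that position. Hence initially
$$H_x-\Delta\le\begin{cases}s-xk,&xk\le s-R,\\ R,&|xk-s|<R,\\ 0,&xk\ge s+R.\end{cases}$$
It follows that $Z_x\le g_A(x)$ with $A=e^{3\theta R/(2k)}\le e^{9(h+1)}$. Our choice of $T_h$ ensures $\omega^{T_h}A\le1$.

Take $x=\lfloor(s+R_h)/k\rfloor\ge x_0+2h/\theta$. If $x\ge L$, the first count in $\Delta_h$ is zero. Otherwise it is at most $H_x\le\Delta+kZ_x/\theta$, and (13) gives $\mathbb EZ_x\le2e^{-h}$.

Reversing the positions and exchanging low with high leaves Step 1 unchanged, so the same bound holds for the second count. Therefore
$$\mathbb E\Delta_h\le\mathbb E\Delta_{h+1}+\frac{4k_h}\theta e^{-h}.$$

**Step 4: All phases.** Since $k_h=2^{h-1}k_1$, summing gives $\mathbb E\Delta_1\le6k_1/\theta$. The expected number of low items that finish above position $s$ is at most
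$$R_1+\mathbb E\Delta_1\le\frac{9k_1}\theta\lesssim\frac n{\lambda^3m}.$$
Removing the dummies can only lower the positions of real items. This proves the first bound, and (F3) gives the second. ∎

### 7.7 Proof of Theorem 4

Put
$$D=\Big\lfloor\frac1{1400\lambda}\Big\rfloor,\qquad\theta=\frac1D,\qquad L=\Big\lceil\frac{10^4m}{D^3}\Big\rceil,\qquad\tau_j=1-\frac j{10m}.$$
All $o(\cdot)$ terms refer to $n\to\infty$ with $m$ and $\lambda$ fixed, and are uniform over designs.

Split the items into $L$ known *tiers* of size at most $k=\lceil n/L\rceil$. Give each item an independent value $U_i$, uniform on $[-1,1]$. Rank the items first by tier and then by value.

**Step 1: The public record.** Each item has a public counter $S_i$, initially $0$. To *step* item $i$, we add $\operatorname{sign}(U_i)$ to $S_i$ with probability $e^\theta/(1+e^\theta)$, and subtract it otherwise. An item is *hidden* until its value is published.

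When evaluator $j$ receives a set $W$, in any order, call a tier *major* if it contains more than $|W|/10$ items of $W$. Update the record as follows.

- **(i)** For each major tier, let $G$ be the set of its hidden items in $W$. If $|G|<\sqrt n$, publish their values. Otherwise call $G$ a *group*. Choose a median $s_G$ from among its counters, and step every item of $G$ whose counter equals $s_G$. We call this a *move*.
- **(ii)** Publish the value of every item with $|U_i|>\tau_j$ or $|S_i|=D$.

Let $\mathcal H$ be the record after (i). Suppose that the design sees only functions of the record. Then the likelihood factorizes over items. Given $\mathcal H$, the hidden values are independent, with densities proportional to
$$e^{\theta S_i\operatorname{sign}(u)/2}\,\mathbf 1\{|u|\le\tau_{j-1}\}.$$
After (ii), the same holds with $\tau_j$. In particular, a hidden value is positive with probability $\pi(S_i)$, where $\pi(s)=e^{\theta s}/(1+e^{\theta s})$.

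**Step 2: The scores.** Put $\rho_i=\operatorname{rank}_W(i)/|W|$. Obtain $\rho^\circ$ by averaging $\rho$ within each tier that is not major. Obtain $\rho^*$ by further averaging within each group, and put $\widehat\rho=\mathbb E[\rho^*\mid\mathcal H]$.

For $i$ in a group $G$, use the updated counters to define
$$w_i=\operatorname{sign}(S_i-s_G)\in\{\pm1\},\qquad b_i=\operatorname{sign}(U_i)\mathbf 1\{|U_i|>\tau_j\}.$$
Let $z_i=(w_i-\bar w)+4(b_i-\bar b)$, where the bars denote averages over $G$. Outside the groups, let $z_i=0$. The proposed scores are
$$y_i=\frac12+\frac{\widehat\rho_i+20Dz_i}{402D}.$$
They are functions of the record. They lie in $[0,1]$ because $|z_i|\le10$.

**Step 3: The scores separate every cut with probability $1-o(1)$.** We first show that, with this probability, every group $G$ and every threshold $u$ satisfy
$$\sum_{i\in G:\,U_i>u}z_i\ge\frac\theta{20}\min\{N,|G|-N\},\qquad N=|\{i\in G:U_i>u\}|. \tag{14}$$

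Each step goes in either direction with probability at least $0.26$. Since $s_G$ is a median and $|G|\ge\sqrt n$, Hoeffding's inequality shows that, with probability $1-o(1)$, each sign of $w$ is taken by at least $|G|/8$ items. The expected fraction of items with $b_i\ne0$ is at most $1/9$, so we may also assume $|\bar b|\le1/4$.

Since $z$ sums to zero on $G$, symmetry lets us take $u\ge0$. If $u\ge\tau_j$, every summand in (14) is at least $1$, and we are done.

Let $0\le u<\tau_j$, and put $\phi=1-u/\tau_{j-1}\ge1/(10m)$. The terms $b_i-\bar b$ have a nonnegative sum in (14), because $b_i$ is nondecreasing in $U_i$. For the other terms, $\mathbb P(U_i>u\mid\mathcal H)=\phi\,\pi(S_i)$, and so
$$\mathbb E\Big[\sum_{i\in G:\,U_i>u}(w_i-\bar w)\,\Big|\,\mathcal H\Big]\ge\phi|G|\cdot2\cdot\frac18\cdot\frac78\cdot\big(\pi(s_G+1)-\pi(s_G-1)\big)\ge\frac{\theta\phi|G|}{12}.$$
Here we used $\pi'\ge\theta e/(1+e)^2$ on $[-D,D]$. Also $\mathbb E[N\mid\mathcal H]\le0.74\,\phi|G|$.

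Both quantities are bounded linear combinations of counts that are monotone in $u$. Hoeffding's inequality on a grid shows that they are within $o(|G|)$ of their means, uniformly in $u$, with probability $1-o(1)$. This proves (14).

Next, $\|\rho^\circ-\rho\|_\infty\le1/20$. Given $\mathcal H$, each $\rho_i^*$ depends on the values of at most one group $G$. Changing one of those values changes $\rho_i^*$ by at most $1/|G|$. The bounded differences inequality and a union bound give $\|\widehat\rho-\rho^*\|_\infty\le1/20$ with probability $1-o(1)$.

Let $v=\rho^*-\rho^\circ+20Dz$. It vanishes outside the groups and sums to zero on each group. On a group $G$, the vector $\rho^\circ-\rho^*$ is centered with entries in $[-1,1]$. Its sum over any $N$ items is thus at most $\min\{N,|G|-N\}$. By (14), $v$ has a nonnegative sum over $W^+$ for every cut, and therefore a nonpositive sum over $W^-$.

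The vector $\widehat\rho+20Dz$ is within $1/10$ of $\rho+v$ in every entry, and $\bar\rho(W^+)-\bar\rho(W^-)=1/2$. Hence every cut satisfies
$$\bar y(W^+)-\bar y(W^-)\ge\frac{3/10}{402D}\ge\lambda. \tag{15}$$

The actual evaluator reports $y$ if (15) holds for every cut, and reports $\rho$ otherwise. Every report then separates every cut by at least $\lambda$, so the evaluator is $\lambda$-informative for every $\gamma^*$. With probability $1-o(1)$, all $m$ evaluators report $y$. It therefore suffices to analyze the process in which they always do, and to which Step 1 applies.

**Step 4: The counters spread slowly.** There are at most $10m$ moves. Let move $l$ step $n_l$ items, and put $A=\mathbb E\sum_ln_l$. Given the record before a move, its steps are independent. They have a common mean of absolute value at most $\theta/2$.

Let $\Phi=\sum|S_i-S_{i'}|$, summed over ordered pairs of items in the same tier. Initially $\Phi=0$, and always $\Phi\le2Dnk$.

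Two items stepped in the same move start with equal counters and end at expected distance at least $3/4$. By Jensen's inequality, the distance between a stepped and an unstepped item decreases by at most $\theta/2$ in expectation. So move $l$ increases $\Phi$ in expectation by at least
$$\tfrac34n_l(n_l-1)-\theta kn_l.$$
Sum over the moves and apply Cauchy–Schwarz. For $k\ge D$, this gives
$$A^2\le10m\,\mathbb E\sum_ln_l^2\le27mk\,(Dn+A/D).$$
Write $A=\alpha nD^2$ and use $k\le2n/L$. Then $\alpha^2/(1+\alpha)\le54m/(LD^3)\le0.0054$, so $\alpha\le0.1$.

Each step increases $S_i^2$ by at most $2$ in expectation. Hence at most $2A/D^2\le0.2n$ counters reach $\pm D$ in expectation.

**Step 5: The remaining error.** In expectation, $0.1n$ values satisfy $|U_i|>\tau_m$. At most $10m\sqrt n$ values are published in (i). So for large $n$, at least $n/2$ items remain hidden in expectation. By convexity, the expected number of pairs of hidden items in a common tier is at least $(n^2/(4L)-n)/2$.

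Given the final record, either order of such a pair has probability at least $(1+e)^{-2}$. By (F2),
$$\mathbb E\,d(\widehat\gamma,\gamma^*)\ge\frac cL-o(1).$$
For large $n$, this is at least a universal constant times $\min\{1,1/(\lambda^3m)\}$. The bound holds on average over $\gamma^*$, and therefore for some fixed $\gamma^*$, with the evaluators drawing $U$ from its conditional law. ∎

## References

1. J. Wang and A. Pananjady. Modeling and correcting bias in sequential evaluation. arXiv:2205.01607, 2022.
2. T. Li and J. Ding. Trustworthy method comparison with AI judges: Estimation and design under order, batch, and aggregation effects. arXiv:2610.07755, 2026.
3. J. Wang and N. B. Shah. Your 2 is my 1, your 3 is my 9: Handling arbitrary miscalibrations in ratings. *AAMAS*, 2019.
4. M. Goldberger and N. Rudi. Selecting the best few with human evaluators: Adaptively combining ratings and pairwise comparisons. arXiv:2610.26380, 2026.
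5. U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.
6. W. Ren, J. Liu and N. B. Shroff. On sample complexity upper and lower bounds for exact ranking from noisy comparisons. *NeurIPS*, 2019.
7. M. Ajtai, J. Komlós and E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica*, 1983.
8. V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.
9. P. M. Long and R. A. Servedio. Martingale boosting. *COLT*, 2005; and Boosting the area under the ROC curve. *NeurIPS*, 2007.
10. S. Greenberg, A. Pascoe and D. Randall. Sampling biased lattice configurations using exponential metrics. *SODA*, 2009.
11. C. Labbé and H. Lacoin. Cutoff phenomenon for the asymmetric simple exclusion process and the biased card shuffling. *Annals of Probability*, 2019.
12. M. Paterson, Y. Peres, M. Thorup, P. Winkler and U. Zwick. Maximum overhang. *American Mathematical Monthly*, 2009.
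13. P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B*, 1977.
14. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
15. J. C. Duchi and M. J. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. Preprint, 2013.

## Appendix A: Auxiliary results

Suppose that, given the earlier scores, the mean of the $j$-th score lies in a known interval of length $2\ell_j$. Its conditional variance is then at most $\ell_j^2$. With independent $N(0,\sigma^2)$ noise, the chain rule and the Gaussian channel bound give
$$I(\gamma^*;\text{scores})\le\max\sum_j\frac12\log\big(1+\ell_j^2/\sigma^2\big), \tag{16}$$
where the maximum is over the possible choices of lists.

For an integer $k\le n$, the *block prior* splits the items into fixed blocks of sizes between $k$ and $2k$. Each block is assigned a fixed interval of ranks, and is ordered uniformly and independently within it.

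**Lemma 1.** *Under the block prior with $k\ge4e^6$, if $I(\gamma^*;\text{scores})\le n$, then every estimator satisfies $\mathbb E\,d(\widehat\gamma,\gamma^*)\ge ck/n$.*

*Proof.* The prior is uniform on at least $(k/e)^n$ rankings. An $\ell_1$ ball of radius $\Delta n$ about a ranking contains at most
$$2^n\binom{n+\lfloor\Delta n\rfloor}n\le(2e(1+\Delta))^n$$
integer points. With $1+\Delta=k/(2e^6)$, every such ball has prior mass at most $e^{-4n}$.

Fano's inequality [15] states that if every ball has prior mass at most $\varrho$, then the ball about $\widehat\gamma$ contains $\gamma^*$ with probability at most $(I+\log2)/\log(1/\varrho)$. Here this is at most $1/2$. Hence $\mathbb E\,d(\widehat\gamma,\gamma^*)\ge\Delta/(2n)\ge ck/n$. ∎
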